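\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{selrule}{Rule}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Vb}{\overline{V}}

\begin{document}

\title{Power Efficiency and Delay Tradeoff of Energy Efficient Ethernet under Poisson Traffic of Unknown Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much power an Energy Efficient Ethernet (EEE) interface can save when it must meet a mean delay requirement without being told the arrival rate $\lambda$. Traffic is Poisson, the interface sleeps whenever its buffer empties, and wakeup decisions use neither future arrivals nor the lengths of waiting frames. We first consider static rules, which keep no memory between cycles. For these, the classical P-K formula becomes exact once the logarithmic derivative of the mean vacation time with respect to $\lambda$ is added to it. Suppose the added mean delay must be at most $d$ at all rates below some maximum, where $d$ is at least the total transition time. Then no static rule has a mean vacation above $2d/(1-e^{-\lambda d})$, and the exponent is sharp. A simple hold-off policy adds exactly $d$ at every rate and has mean vacation $2d+e^{-\lambda d}/\lambda$. It is within a factor $2/\sqrt3$ of every static rule, whereas timer and counter policies reach at most $d+1/\lambda$. We then allow unlimited memory and any smooth requirement $d(\lambda)$, imposed over every initial run of cycles. At load $\rho$, ignorance of the rate costs the first $k$ vacations $\epsilon^2\sum_{j\le k}(1-\rho)/(j-\rho)$ frames, where $\epsilon$ is the elasticity of $2\lambda d(\lambda)+1$. We prove this as a lower bound on average over rates, with a remainder independent of $k$, and construct a controller that attains it asymptotically when $d$ is large and $k=O(\lambda d)$.
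\end{abstract}

\begin{IEEEkeywords}
EEE protocol, M/G/1 queue with vacation, P-K formula, unknown arrival rate, lower bound.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{E}{thernet} links spend most of their time with nothing to send. The IEEE 802.3az standard \cite{std}, known as Energy Efficient Ethernet (EEE), lets an interface pass this time in a low power idle (LPI) mode. The mode is entered through a Sleep operation and left through a Wakeup operation. Both draw full power, so an efficient interface takes few and long vacations, and the frames pay for them in delay.

The usual compromise is the burst transmission (BTR) strategy \cite{btr}. It starts the Wakeup when the first frame has waited for a time $\tau$ or when $N$ frames are present. Pan, Ye, Lee and Hu \cite{pan} analyzed this strategy exactly. They showed that the classical Pollaczek--Khinchine (P-K) formula fails for it, because the vacation is governed by the arrivals, and they gave a generalized formula. They also argued that the timer and the counter compensate each other as the load varies. Their two rules for selecting $\tau$ and $N$, however, take the arrival rate $\lambda$ as an input.

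An interface knows $\lambda$ only through the frames it has seen. The purpose of this paper is to find how far the tradeoff of \cite{pan} can be improved by a single controller that must meet the delay requirement over a whole range of rates.

\subsection{Previous work}
When $\lambda$ is known, the counter is the best device. The $N$ policy of Yadin and Naor \cite{yadin} was proved optimal by Heyman \cite{heyman68}, who later compared it with a timer started at the end of the busy period \cite{heyman77}. The delay under general vacations follows from the decomposition of Fuhrmann and Cooper \cite{fc}. Wei, \c{C}etinkaya and Cline \cite{wei} compare counters, timers and their hybrid in Poisson clearing systems. All these comparisons are made one rate at a time.

The closest work on EEE is that of Herrer\'ia-Alonso et al.\ \cite{dyn}. They retune the timer or the counter in each cycle from an estimate of $\lambda$, and they review earlier feedback schemes. They also bound the mean vacation under a delay target. For Poisson traffic and an added delay $d$, their ceiling exceeds $2d+2(1-\rho)/\lambda$, where $\rho$ is the load. This bound also concerns one rate at a time. We know of no earlier bound for this model that charges the controller for having to learn the rate.

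Our tools come from statistics. They are the likelihood ratio formula for derivatives \cite{rw}, the sequential Cram\'er--Rao inequality of Wolfowitz \cite{wolf}, the use of such a bound as a differential inequality by Hodges and Lehmann \cite{hl}, its integration over the parameter \cite{gl}, and Stein's two-stage sampling \cite{stein}. Learning costs that grow logarithmically are familiar from adaptive design \cite{lr}.

\subsection{Our Approach and Contributions}
Our key idea is to treat the number of frames waiting at the end of a vacation as an estimator of $2\lambda d+1$. The generalized P-K formula charges delay for the variance of this number. If its mean has to follow an unknown rate, its variance cannot be small. The dependency that breaks the classical P-K formula therefore ties together the performance of one controller at different rates. Within the model of Section II, our contributions are as follows:
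\begin{enumerate}[{1.}]
\item For static rules, which keep no memory between cycles, we show that the classical P-K formula lacks exactly the term $\Vb'(\lambda)/\Vb(\lambda)$, where $\Vb$ is the mean vacation time (Theorem \ref{th:pk}).
\item For a constant requirement that must hold down to arbitrarily light load, we give a hold-off policy that beats every feasible BTR policy at every rate. No static rule improves on its mean vacation by more than a factor $2/\sqrt3$, or by more than a factor $1/(1-e^{-\lambda d})$ (Theorems \ref{th:hold} and \ref{th:static}).
\item For controllers with unlimited memory, we bound the loss over $k$ cycles from below by an explicit harmonic sum, on average over rates. We attain the bound, with its constant, when the allowed delay is large and $k=O(\lambda d)$ (Theorems \ref{th:lower} and \ref{th:upper}).
\end{enumerate}

Section II sets up the vacation model. Section III derives the corrected P-K formula and the variance bound. Section IV applies them to the tradeoff, and Section V concludes. Two longer proofs are in the Appendices.

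We use the following notation, and a prime denotes a derivative.
\begin{itemize}
\item Parameters of the EEE protocol
\begin{description}[\IEEEsetlabelwidth{$T_s,T_w$}]
\item[$T_s,T_w$] Durations of the Sleep and the Wakeup
\item[$T_0$] Total transition time $T_s+T_w$
\item[$\eta$] Power efficiency
\end{description}
\item System parameters
\begin{description}[\IEEEsetlabelwidth{$T_s,T_w$}]
\item[$\lambda,\rho$] Arrival rate and load
\item[$D_0$] Mean delay of a link that never sleeps
\item[$d(\lambda)$] Allowed increase of the mean delay over $D_0$
\end{description}
\item Variables in the vacation model
\begin{description}[\IEEEsetlabelwidth{$T_s,T_w$}]
\item[$I_i$] Interarrival times; the first frame comes at $I_0$
\item[$Q(t)$] Number of arrivals in $(0,t]$
\item[$V_j$] Duration of the $j$th vacation
\item[$n_j,m_j$] Number of arrivals in it, and its mean
\item[$A_j$] Total time that frames wait during it
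\end{description}
\end{itemize}

\section{Vacation Model with Unknown Rate}

As in \cite{pan}, the link runs in cycles. A cycle starts when the buffer empties, and the first one starts at time $0$. Its vacation consists of a Sleep, an LPI period and a Wakeup. Frames are then sent in order of arrival until the buffer is empty. This busy period has length zero if no frame is waiting. For 10GBase-T, $T_s=2.88\,\mu$s and $T_w=4.48\,\mu$s. We adopt the following assumptions:
\begin{itemize}
\item Arrivals are Poisson with rate $\lambda$. Transmission times are i.i.d., independent of the arrivals, with finite moments $\overline X$ and $\overline{X^2}$. The load $\rho=\lambda\overline X$ is below $1$.
\item A \emph{controller} starts each Wakeup at a stopping time. It may use all past arrival times, the lengths of frames already sent, and private random numbers. It is not told $\lambda$. Like the BTR strategy, it does not use the lengths of waiting frames.
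\item A \emph{static rule} is a controller that applies the same procedure afresh in every cycle, using only the arrivals of the current vacation and new random numbers. For such rules we drop the index $j$.
\end{itemize}
Every BTR policy is a static rule. If the rate changes at time $0$, the earlier history can be counted among the private random numbers. The model thus also describes the cycles that follow a change of load.

\subsection{Vacation Model}
Let $D_0=\lambda\overline{X^2}/(2(1-\rho))+\overline X$. Define the mean delay over the first $k$ cycles as the expected total delay of their frames divided by the expected number of these frames, and write it as $D_0+\Delta_k$. For a static rule, $\Delta_k=\Delta$ does not depend on $k$, and $D_0+\Delta$ is the steady state mean delay. The next lemma is the generalized P-K formula of \cite[Theorem 1]{pan}; see also \cite{fc}. We give a proof that covers controllers with memory.

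\begin{lemma}\label{le:delay}
If $m_1,\dots,m_k$ are finite, then $m_j=\lambda\E V_j$ and
\begin{equation}\label{eq:delay}
\Delta_k=\frac{\sum_{j\le k}\E A_j}{\sum_{j\le k}m_j}
=\frac{\sum_{j\le k}\E[n_j(n_j-1)]}{2\lambda\sum_{j\le k}m_j}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim is Wald's identity. During a vacation, each arrival increases the number of pairs of waiting frames by the current buffer content. The compensation formula for the Poisson process therefore gives $\E[n_j(n_j-1)]/2=\lambda\E A_j$.

When the vacation ends, the lengths of the waiting frames and the future arrivals are independent of the past. The queue then descends from $i$ to $i-1$, for $i=n_j,\dots,1$. Each descent is an ordinary M/G/1 busy period during which $i-1$ additional frames wait. On average it lasts $\overline X/(1-\rho)$, serves $1/(1-\rho)$ frames and accumulates delay $(D_0+(i-1)\overline X)/(1-\rho)$. Hence the cycle serves $m_j/(1-\rho)$ frames on average, and its expected total delay is
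\[
\E A_j+\frac{D_0m_j+\rho\,\E A_j}{1-\rho}=\frac{D_0m_j+\E A_j}{1-\rho}.
\]
Summing over $j$ gives \eqref{eq:delay}.
\end{IEEEproof}

Let $d(\lambda)>0$ be continuous on an interval $J$ of rates. We say that a controller \emph{meets $d$ on $J$} if $m_k<\infty$ and $\Delta_k\le d(\lambda)$ for all $k\ge1$ and all $\lambda\in J$. A requirement $D$ on the total mean delay, as in \cite{pan}, is the case $d=D-D_0(\lambda)$. Put
\begin{equation}
\nu(\lambda)=2\lambda d(\lambda)+1,\qquad L_k=\sum_{j\le k}(\nu-m_j).
\end{equation}
We call $L_k$ the \emph{loss} over $k$ cycles. It is measured in frames.

\begin{lemma}\label{le:mse}
If a controller meets $d$ on $J$, then on $J$
\begin{equation}\label{eq:mse}
L_k\ge\frac1\nu\sum_{j\le k}\E(n_j-\nu)^2\ge0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:delay}, the condition $\Delta_k\le d$ is equivalent to
\begin{equation}\label{eq:req}
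\sum_{j\le k}\E n_j^2\le\nu\sum_{j\le k}m_j .
\end{equation}
Add $k\nu^2-2\nu\sum_{j\le k}m_j$ to both sides.
\end{IEEEproof}

\subsection{Power Efficiency}
Let $\Vb$ be the mean vacation time over the first $k$ cycles. By \cite[Eq.~(16)]{pan}, the power efficiency is
\begin{equation}\label{eq:eta}
\eta=\eta^*\Big(1-\frac{T_0}{\Vb}\Big),
\end{equation}
where $\eta^*=0.9(1-\rho)$ if the LPI mode draws one tenth of full power. To maximize $\eta$ is thus to maximize $\Vb$. From the definition of the loss,
\begin{equation}\label{eq:known}
\Vb=2d+\frac{1-L_k/k}{\lambda}\le 2d+\frac1\lambda .
\end{equation}

Two benchmarks will be useful. A counter tuned to a known $\lambda$ reaches the right side of \eqref{eq:known} up to $O(1/d)$ as $d$ grows, because mixing two adjacent thresholds keeps the variance of $n_j$ bounded. A constant vacation of length $2d$ adds delay $d$ at every rate, by the classical P-K formula. So the advantage of counting over a plain clock is one frame per cycle. We shall find out how much of it survives when $\lambda$ is unknown.

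\section{P-K Formula of Mean Delay}

Let $M(t)=Q(t)-\lambda t$. In the next lemma, the history at time $t$ consists of the arrivals up to $t$ and of auxiliary variables, such as frame lengths, that are independent of the arrivals and whose law does not depend on $\lambda$. The lemma is the likelihood ratio formula in the form that we need, and it is proved in Appendix A.

\begin{lemma}\label{le:der}
Let $S$ be a stopping time, and let $Z\ge0$ be determined by the history at $S$. If $\E S^2$ and $\E Z^2$ are locally bounded on an open interval of rates, then $\E Z$ is continuously differentiable there and
\begin{equation}\label{eq:der}
\lambda\,(\E Z)'=\E[Z\,M(S)].
\end{equation}
\end{lemma}

These moment conditions hold in our applications. Suppose a controller meets $d$ on $J$. By \eqref{eq:mse} and \eqref{eq:req}, $\E n_j^2\le j\nu^2$. Wald's second identity gives $\E(n_j-\lambda V_j)^2=m_j$, which bounds $\E V_j^2$. The $j$th busy period is a sum of $n_j$ ordinary ones, each with second moment $\overline{X^2}/(1-\rho)^3$. Hence the time $S_j$ at which the $j$th vacation ends has a locally bounded second moment.

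\begin{theorem}\label{th:pk}
If a static rule meets some requirement on an open interval, then its mean delay there is
\begin{equation}\label{eq:pk}
D=\frac{\lambda\overline{X^2}}{2(1-\rho)}+\frac{\overline{V^2}}{2\Vb}+\overline X+\frac{\Vb'(\lambda)}{\Vb(\lambda)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{le:der} with $Z=S=V$. Fubini's theorem and optional stopping give
\begin{align}
\lambda\Vb'&=\int_0^\infty\E[1_{\{V>t\}}M(V)]\,dt\nonumber\\
&=\int_0^\infty\E[1_{\{V>t\}}M(t)]\,dt=\E A-\frac{\lambda\overline{V^2}}2 .\label{eq:area}
\end{align}
Divide by $m=\lambda\Vb$ and use $\Delta=\E A/m$.
\end{IEEEproof}

The first three terms of \eqref{eq:pk} form the classical P-K formula. That formula is therefore correct at $\lambda$ if and only if $\Vb'(\lambda)=0$, whether or not the vacation depends on the arrivals. For the $\tau$ policy with $\tau\ge T_s$ we have $\Vb=1/\lambda+\tau+T_w$, so the classical formula is too large by $1/(\lambda^2\Vb)$. This is the gap seen in the Appendix of \cite{pan}.

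Lemma \ref{le:der} also yields the sequential Cram\'er--Rao inequality \cite{wolf} for $n_j$. Define
\begin{equation}
c_j=\frac{j-\rho}{1-\rho}=1+\frac{j-1}{1-\rho}.
\end{equation}

\begin{lemma}\label{le:cr}
If a controller meets $d$ on $J$, then in the interior of $J$
\begin{equation}\label{eq:cr}
\Var\,n_j\ge\frac{(\lambda m_j')^2}{\nu c_j}.
\end{equation}
For a static rule, moreover,
\begin{equation}\label{eq:hj}
\Big(\frac{\lambda m'}{m}\Big)^2\le\nu-m .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The variable $M(S_j)$ has mean zero and variance $\E Q(S_j)$. So \eqref{eq:der} and the Cauchy--Schwarz inequality give $(\lambda m_j')^2\le\E Q(S_j)\,\Var\,n_j$. Cycle $i$ contains $m_i/(1-\rho)$ arrivals on average. Since $L_j$ and $L_{j-1}$ are nonnegative,
\[
\E Q(S_j)=\sum_{i\le j}m_i+\frac{\rho}{1-\rho}\sum_{i<j}m_i\le\nu c_j .
\]
This proves \eqref{eq:cr}. For a static rule, $\E Q(S_1)=m$, and \eqref{eq:req} reads $\Var\,n\le m(\nu-m)$. This proves \eqref{eq:hj}.
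\end{IEEEproof}

\section{Power Efficiency and Delay Tradeoff}

In Sections IV-A and IV-B, the requirement is a constant $d\ge T_0$, and it is imposed on an interval $(0,\Lambda)$ with $\Lambda\le1/\overline X$. Section IV-C treats general requirements and controllers with memory.

\subsection{Hold-off Policy versus BTR}
A BTR policy must keep its timer short, because at light load a lone frame waits for all of it. At heavy load the same timer is too short, because the average frame waits for only half of it. The time of the first arrival tells the two situations apart. The \emph{hold-off policy} starts the Wakeup so that the vacation ends at
\begin{equation}\label{eq:hold}
V_H=d+\max\{d,\,I_0\}.
\end{equation}
In other words, it is a timer of length $d-T_w$ that is triggered by the first frame but may not start before time $d$. It needs no counter and never wakes up an empty link. No frame waits longer than $2d$ for the end of the vacation.

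\begin{theorem}\label{th:hold}
Let $d\ge T_0$. At every rate, the hold-off policy has
\begin{equation}\label{eq:vh}
\Delta=d,\qquad \Vb_H=2d+\frac{e^{-\lambda d}}{\lambda}.
\end{equation}
Every BTR policy that meets $d$ on $(0,\Lambda)$ has $\Vb\le d+1/\lambda<\Vb_H$ at every rate.
\end{theorem}
\begin{IEEEproof}
Write a vacation as $V=2d+Y$. Then \eqref{eq:area} gives
\begin{equation}\label{eq:y}
\Vb\,(\Delta-d)=\overline Y'+d\,\overline Y+\tfrac12\overline{Y^2}.
\end{equation}
For the hold-off policy, $Y=(I_0-d)^+$. Thus $\overline Y=e^{-\lambda d}/\lambda$ and $\overline{Y^2}=2e^{-\lambda d}/\lambda^2$, and the right side of \eqref{eq:y} vanishes.

A BTR policy has
\[
V=T_w+\max\{T_s,\ I_0+\min(\tau,\,I_1+\dots+I_{N-1})\}.
\]
We show that $V\le I_0+d$. This is clear if $N=1$, so let $N\ge2$. If $\tau=\infty$, then $m\ge2$, which contradicts $m\le\nu$ at small $\lambda$. If $\tau$ is finite, then $m\le1+\lambda(\tau+T_0)$. With probability $e^{-\lambda\tau}$ no second frame arrives before the timer expires, so $\E A\ge(\tau+T_w)e^{-\lambda\tau}$. Letting $\lambda\to0$ in $\E A\le d\,m$ gives $\tau+T_w\le d$, and hence $V\le I_0+d$. Finally, $1-e^{-\lambda d}<\lambda d$ shows that $d+1/\lambda<\Vb_H$.
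\end{IEEEproof}

Formally, \eqref{eq:hold} is the vacation of the frame transmission scheme with both transition times set to $d$. So \eqref{eq:vh} can be checked against the formulas for that scheme in \cite[Section IV-B]{pan}. The timer that \cite[Eq.~(12)]{dyn} computes from the true rate has mean vacation $d+\sqrt{d^2+1/\lambda^2}$. The hold-off policy comes within $1/(2\lambda^2d)$ of this value without estimating the rate.

\subsection{Hold-off Policy versus All Static Rules}
We say that a static rule is \emph{timed from the first arrival} if $V-I_0$ is a stopping time of the arrivals after $I_0$ that does not depend on $I_0$ itself.

\begin{theorem}\label{th:static}
If a static rule meets a constant $d\ge T_0$ on $(0,\Lambda)$, then for every $\lambda\in(0,\Lambda)$
\begin{equation}\label{eq:static}
\Vb\le\min\Big\{\frac{2d}{1-e^{-\lambda d}},\ \frac2{\sqrt3}\,\Vb_H\Big\}.
\end{equation}
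If the rule is timed from the first arrival, then $\Vb\le\Vb_H$.
\end{theorem}
\begin{IEEEproof}
We prove the three bounds in turn.

1. Let $f=1/\Vb$. Theorem \ref{th:pk} and $\overline{V^2}\ge\Vb^2$ give $d\ge1/(2f)-f'/f$. This is the linear inequality
\[
(e^{\lambda d}f)'\ge e^{\lambda d}/2 .
\]
Integrate it from $\lambda_1$ to $\lambda$, use $f(\lambda_1)>0$, and let $\lambda_1\to0$. The result is $f\ge(1-e^{-\lambda d})/(2d)$.

2. Regard $m$ as a function of $x=\lambda d$, and let a dot denote the derivative in $x$. Put $m_H=2x+e^{-x}$, $y=1-e^{-x}$ and $\kappa=2/\sqrt3$. Then $m_H=2x+1-y$, and $x\ge y+y^2/2$. It follows that $m_H\ge1+y+y^2$ and
\begin{equation}\label{eq:el}
x\dot m_H-y\,m_H=(x-y)(1-y)\ge0 .
\end{equation}
The polynomial $\kappa y^2+(\kappa-2)y+\kappa-1$ has discriminant $4-3\kappa^2=0$, so it is nonnegative. Equivalently, $y-y^2\le(\kappa-1)(1+y+y^2)$. Wherever $m\ge\kappa m_H$, \eqref{eq:hj} now gives
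\[
(x\dot m/m)^2\le y-(\kappa-1)m_H\le y^2 .
\]
By \eqref{eq:el}, the ratio $m/m_H$ has a nonpositive derivative at all such points. Since $m\le2x+1$, this ratio is below $\kappa$ near $x=0$. It can therefore never exceed $\kappa$.

3. Let $T=V-I_0$, so that $m=1+\lambda\overline T$. The first frame waits for the time $T$. Applying \eqref{eq:area} to $T$ and the later frames gives
\[
\E A=\overline T+\lambda\overline T'+\tfrac12\lambda\overline{T^2}=m'+\tfrac12\lambda\overline{T^2}.
\]
Insert $\E A\le d\,m$ and $\overline{T^2}\ge4d\,\overline T-4d^2$. This yields $\dot m+m\le2+2x$, which $m_H$ satisfies with equality. Hence $e^x(m-m_H)$ is nonincreasing. It tends to $0$ as $x\to0$, because $1\le m\le2x+1$. So $m\le m_H$.
\end{IEEEproof}

By \eqref{eq:static}, the advantage $1/\lambda$ of a tuned counter shrinks to an exponentially small amount once the same static rule must also serve lighter loads. The next example shows that the order of this amount is right.

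\begin{proposition}\label{pr:exp}
Let $d\ge T_0$ and $\alpha=(d-T_w)/(2d-T_w)$. There is a static rule that meets $d$ at every rate and has $\Vb\ge2d+\frac12\alpha d\,e^{-\lambda d}$.
\end{proposition}
\begin{IEEEproof}
Observe $r=Q(2d-T_w)$, and take $V=2d+Y$ with $Y=\frac12\alpha d\,(\alpha^r+\alpha^{2r})$. Since $(2d-T_w)(1-\alpha)=d$, we have $\E\alpha^r=e^{-\lambda d}$ and $\E\alpha^{2r}=e^{-(1+\alpha)\lambda d}$. This gives the bound on $\Vb$, and also
\[
\overline Y'+d\,\overline Y=-\tfrac12\alpha^2d^2e^{-(1+\alpha)\lambda d}.
\]
From $0\le Y\le\alpha d\,\alpha^r$ we get $\overline{Y^2}\le\alpha^2d^2e^{-(1+\alpha)\lambda d}$. So \eqref{eq:y} gives $\Delta\le d$.
\end{IEEEproof}

For 10GBase-T, $\alpha>0.28$. When $\lambda d\ge1$, the supremum of $\Vb-2d$ over all feasible static rules thus lies between $0.14\,de^{-\lambda d}$ and $3.17\,de^{-\lambda d}$. In terms of power, \eqref{eq:eta} and \eqref{eq:static} show that no such rule exceeds the efficiency of the hold-off policy by more than $\eta^*T_0e^{-\lambda d}/(2d)$. Table \ref{tab} evaluates the formulas for one requirement. Since $D_0$ increases with $\lambda$, we also obtain a selection rule that does not involve the actual rate.

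\begin{selrule}
To keep the mean delay at most $D$ at all rates up to $\Lambda$, use the hold-off policy with $d=D-D_0(\Lambda)$, provided that this is at least $T_0$.
\end{selrule}

\begin{table}[t]
\caption{Mean Vacation ($\mu$s) and Power Efficiency for $d=20\,\mu$s and $\overline X=1\,\mu$s}
\label{tab}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c|cc|cc|cc|cc|}
\hline
$\lambda$ & \multicolumn{2}{c|}{BTR,} & \multicolumn{2}{c|}{Hold-off,} & \multicolumn{2}{c|}{Static rules,} & \multicolumn{2}{c|}{Known rate,}\\
(per $\mu$s) & \multicolumn{2}{c|}{at most} & \multicolumn{2}{c|}{exactly} & \multicolumn{2}{c|}{at most} & \multicolumn{2}{c|}{at most}\\
\hline
$1/10$ & 30.00 & 0.611 & 41.35 & 0.666 & 46.26 & 0.681 & 50.00 & 0.691\\
$1/5$ & 25.00 & 0.508 & 40.09 & 0.588 & 40.75 & 0.590 & 45.00 & 0.602\\
$1/3$ & 23.00 & 0.408 & 40.00 & 0.490 & 40.05 & 0.490 & 43.00 & 0.497\\
$3/5$ & 21.67 & 0.238 & 40.00 & 0.294 & 40.00 & 0.294 & 41.67 & 0.296\\
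\hline
\end{tabular}
\end{table}

\subsection{Static Rules versus Controllers with Memory}
A controller with memory can learn $\lambda$ and then count. We now determine how quickly it can recover the advantage of the tuned counter. Let $J$ be a compact interval in $(0,1/\overline X)$, so that arbitrarily light loads no longer play a role. Define
\begin{equation}
\epsilon=\frac{\lambda\nu'}{\nu},\qquad
\Gamma_k=\sum_{j=1}^k\frac1{c_j}=\sum_{j=1}^k\frac{1-\rho}{j-\rho}.
\end{equation}
The elasticity $\epsilon$ measures how strongly the requirement forces the batch size to follow the rate. It is $0$ for $d=(N-1)/(2\lambda)$, the delay curve of an ideal counter. It is close to $1$ for a large constant requirement on either the added or the total delay.

\begin{theorem}\label{th:lower}
Let $d\in C^2(J)$, and let $w\in C^1(J)$ vanish at both ends of $J$. Every controller that meets $d$ on $J$ satisfies, for all $k\ge1$,
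\begin{equation}\label{eq:lower}
\int_Jw^2L_k\,d\lambda\ \ge\ \int_Jw^2\epsilon^2\,\Gamma_k\,d\lambda-R .
\end{equation}
The remainder does not depend on $k$ or on the controller. It is
\begin{equation}\label{eq:R}
R=\sum_{j=1}^\infty\int_J\nu\,(2w'q_j+wq_j')^2\,d\lambda<\infty,\quad q_j=\frac{\lambda\epsilon}{\nu c_j}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $e_j=m_j-\nu$. Lemmas \ref{le:mse} and \ref{le:cr} give
\[
L_k\ge\sum_{j\le k}\Big[\frac{e_j^2}{\nu}+\frac{\lambda^2(\nu'+e_j')^2}{\nu^2c_j}\Big].
\]
In particular, $e_j$ and $e_j'$ are bounded. Expanding the square and dropping the term in $(e_j')^2$, we obtain
\[
L_k\ge\epsilon^2\Gamma_k+\sum_{j\le k}\Big[\frac{e_j^2}\nu+2q_je_j'\Big].
\]
Multiply by $w^2$ and integrate. Put $z_j=2w'q_j+wq_j'$, so that $(w^2q_j)'=wz_j$. Integration by parts turns the $j$th term into
\[
\int_J\Big[\frac{(we_j)^2}\nu-2(we_j)z_j\Big]d\lambda\ \ge\ -\int_J\nu z_j^2\,d\lambda .
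\]
This proves \eqref{eq:lower}. Both $1/c_j$ and its derivative are $O(1/j)$ on $J$. Hence $z_j=O(1/j)$, and the series \eqref{eq:R} converges.
\end{IEEEproof}

To show that the bound is sharp, we let the allowed delay grow. Fix $\delta,b\in C^3(J)$ with $\delta>0$, and take
\begin{equation}\label{eq:scale}
d(\lambda)=s\,\delta(\lambda)+b(\lambda),\qquad s\to\infty .
\end{equation}
A requirement $D=s$ on the total delay is the case $\delta=1$, $b=-D_0$. Under \eqref{eq:scale}, $\nu$ has order $s$, while $q_j$ and $q_j'$ are $O(1/(sj))$. Thus $R=O(1/s)$ for each fixed weight $w$, however narrow its support.

\begin{theorem}\label{th:upper}
Assume \eqref{eq:scale}. There is a constant $C$ such that, for every $\zeta>0$ and all sufficiently large $s$, some controller meets $d$ on $J$ and has
\begin{equation}\label{eq:upper}
L_k\le(\epsilon^2+\zeta)\,\Gamma_k+\frac{Ck}{s}
\end{equation}
for all $k\ge1$ and all $\lambda\in J$.
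\end{theorem}

The proof is in Appendix B. The controller is a counter whose threshold is estimated from almost all the arrivals so far, including those of the current vacation. It corrects the bias of the estimate and lowers the threshold by just enough to pay for its variance.

We have $\Gamma_k\ge1$ and $\Gamma_k=(1-\rho)\ln k+O(1)$. So the last term of \eqref{eq:upper} is $o(\Gamma_k)$, uniformly for $k=O(s)$. In this range, Theorems \ref{th:lower} and \ref{th:upper} and Eq.~\eqref{eq:known} identify the best mean vacation over the first $k$ cycles:
\begin{equation}\label{eq:law}
\Vb=2d+\frac1\lambda\Big[1-\frac{\epsilon^2+o(1)}{k}\sum_{j=1}^k\frac{1-\rho}{j-\rho}\Big].
\end{equation}
One controller reaches this value at all rates of $J$. No controller does better on average over rates, in the sense of \eqref{eq:lower}. We do not claim the converse at each single rate.

Restarting a controller after each cycle makes it a static rule, so the case $k=1$ of \eqref{eq:law} describes static rules under any smooth requirement. They keep the fraction $1-\epsilon^2$ of the advantage of the tuned counter. With memory, the loss in cycle $j$ falls to $\epsilon^2/c_j$. It falls faster at heavy load, because the frames of the busy periods also reveal the rate.

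\section{Conclusion}
This paper bounds the power efficiency of EEE controllers that face Poisson traffic of unknown rate and do not use the lengths of waiting frames. For static rules, the error of the classical P-K formula is the sensitivity of the mean vacation to the rate. A delay requirement over a range of rates thereby becomes a differential inequality. Under a constant requirement that extends to light load, this inequality shows that the hold-off policy is close to the best static rule. When $\lambda d$ is large, its vacations are nearly twice as long as those of any feasible BTR policy. Memory can add less than one further frame per cycle, and for large delay allowances it does so at the harmonic pace given by \eqref{eq:law}.

Two questions remain open. One is the exact optimum among static rules at moderate $\lambda d$, which we have located only within a factor $2/\sqrt3$. The other is the cost of learning when $d$ is fixed and $k\to\infty$, where the last term of \eqref{eq:upper} dominates.

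\appendices
\section{Proof of Lemma \ref{le:der}}
We work on a compact interval of rates. For $c>0$, let $B_c$ be the event that $Z>c$ or $S>c$, and put $Z_c=Z(1-1_{B_c})$. This variable is bounded and is determined by the history at $S\wedge c$. The history at time $c$ has likelihood proportional to $\lambda^{Q(c)}e^{-\lambda c}$. Hence $\E Z_c$ is smooth, and
\[
\lambda(\E Z_c)'=\E[Z_cM(c)]=\E[Z_cM(S)],
\]
where the second equality is optional stopping.

It remains to show that $\E Z_c\to\E Z$ and $\E[Z_cM(S)]\to\E[ZM(S)]$ uniformly in $\lambda$. Chebyshev's inequality gives $\Pr\{B_c\}=O(c^{-2})$ uniformly. The first difference is at most $\|Z\|_2\Pr\{B_c\}^{1/2}$. The second is at most $\|Z\|_2\|M(S)1_{B_c}\|_2$. For any $u>0$,
\[
\E(M(S)-M(S\wedge u))^2=\lambda\E(S-u)^+\le\lambda\E S^2/u,
\]
and $\|M(S\wedge u)\|_4\le\|M(u)\|_4$. Therefore
\[
\|M(S)1_{B_c}\|_2\le\sqrt{\lambda\E S^2/u}+\|M(u)\|_4\Pr\{B_c\}^{1/4}.
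\]
Letting $c\to\infty$ and then $u\to\infty$ completes the proof.

\section{Proof of Theorem \ref{th:upper}}
We prove \eqref{eq:upper} with $2\zeta$ in place of $\zeta$. All $O(\cdot)$ terms are uniform in $\lambda\in J$ and $j\ge1$, but may depend on $\zeta$. For large $s$, the function $\epsilon$ is bounded and Lipschitz uniformly in $s$. Choose $\omega\in(0,1)$ such that $\epsilon^2/(1-\omega)\le\epsilon^2+\zeta/2$. Choose $C_0$, independent of $\zeta$, such that $C_0/s\ge(2+\lambda T_w)/\nu$. The intended loss in cycle $j$ is
\[
\ell_j(\lambda)=\frac{\epsilon^2+\zeta}{c_j}+\frac{C_0}s .
\]

Let $\theta=1/\lambda$ and $F(\theta)=\nu-\lambda T_w$. Then $F=sg+g_0$, where $g>0$ and $g_0$ are fixed $C^3$ functions. Extend them to the real line so that they and their first three derivatives are bounded, and $g$ stays bounded away from zero. Then $F$ has order $s$ everywhere, and its first three derivatives are $O(s)$.

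\emph{1. The controller.} Let $K_0=\lceil\sqrt s\,\rceil$. Let $\hat\theta_0$ be the mean of the first $K_0$ interarrival times, projected onto $\{1/\lambda:\lambda\in J\}$. A hat on a function of $\lambda$ denotes its value at $1/\hat\theta_0$. For $j\ge1$ put
\[
K_j=\lceil(1-\omega)\,\hat\nu\,\hat c_j\rceil ,
\]
which has order $sj$. Let $\hat\theta_j$ be the mean of the $K_j$ interarrival times that follow the first $K_0$. Define
\[
G_j=F(\hat\theta_j)-\frac{\hat\theta_0^2F''(\hat\theta_0)}{2K_j}-\hat\ell_j,\qquad N_j=\lfloor G_j+U_j\rfloor,
\]
where the $U_j$ are independent and uniform on $[0,1)$. The $j$th Wakeup starts as soon as three conditions hold: the Sleep is over, $K_0+K_j$ frames have arrived since time $0$, and at least $N_j$ frames are waiting. This is a stopping time, because $N_j$ is known once the second condition holds.

\emph{2. Moments of the threshold.} Condition on the first $K_0$ interarrival times. The error $\hat\theta_j-\theta$ then has mean $0$, variance $\theta^2/K_j$ and fourth moment $O(K_j^{-2})$. Taylor's formula gives, under this conditioning,
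\begin{align*}
\E F(\hat\theta_j)&=F(\theta)+\frac{\theta^2F''(\theta)}{2K_j}+O(sK_j^{-3/2}),\\
\E(F(\hat\theta_j)-F(\theta))^2&=\frac{\theta^2F'(\theta)^2}{K_j}+O(s^2K_j^{-3/2}).
\end{align*}
Here $\theta^2F'(\theta)^2=(\epsilon\nu-\lambda T_w)^2=\epsilon^2\nu^2+O(s)$.

We now remove the conditioning. Put $p=|\hat\theta_0-\theta|$, so that $\E p=O(s^{-1/4})$. Both $\hat\ell_j-\ell_j$ and $(\hat\theta_0^2F''(\hat\theta_0)-\theta^2F''(\theta))/K_j$ are $O(p/j)$. Also,
\[
\frac1{K_j}=\frac{1+O(p+1/s)}{(1-\omega)\nu c_j},\qquad G_j-F(\hat\theta_j)=-\frac{C_0}s+O\Big(\frac1j\Big).
\]
The rounding preserves the mean and adds at most $1/4$ to the variance. It follows that
\begin{align}
\E N_j&=\nu-\lambda T_w-\ell_j+O(s^{-1/4}/j),\label{eq:EN}\\
\Var\,N_j&\le\frac{\epsilon^2\nu}{(1-\omega)c_j}+\frac14+O(s^{3/4}/j).\label{eq:VN}
\end{align}

\emph{3. The threshold triggers the Wakeup.} Let $\tilde N_j$ be the buffer content when the $j$th Wakeup starts. We claim that $\Pr\{\tilde N_j\ne N_j\}=O(e^{-a\sqrt s})$ for some $a>0$. Consider the following events. For $j=1$, omit all statements about cycle $j-1$.
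\begin{enumerate}[{(i)}]
\item $N_{j-1}$ and $N_j$ are at least $(1-\omega/4)\nu$, and $K_0+K_1\le(1-\omega/2)\nu$. If $j\ge2$, also $K_j-K_{j-1}\le(1-\omega/2)\nu/(1-\rho)$.
\item Fewer than $\nu/2$ frames arrive during the $j$th Sleep.
\item At least $(1-\omega/2)\nu\rho/(1-\rho)$ frames arrive during busy period $j-1$.
\end{enumerate}
For large $s$, event (i) holds whenever $\hat\theta_0$, $\hat\theta_{j-1}$ and $\hat\theta_j$ are within a small fixed distance of $\theta$. So (i) and (ii) fail with probability $O(e^{-a\sqrt s})$, by Chernoff bounds.

If $N_{j-1}\ge(1-\omega/4)\nu$, then busy period $j-1$ contains at least that many ordinary busy periods. Their numbers of arrivals are i.i.d.\ and nonnegative, with mean $\rho/(1-\rho)$ and bounded second moment. A sum of $i$ such variables with second moment $\sigma^2$ falls $y$ below its mean with probability at most $e^{-y^2/(2i\sigma^2)}$. Hence the probability that (i) holds and (iii) fails is exponentially small in $s$.

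Suppose that all three events hold, and consider the moment when the buffer reaches $N_j$ in vacation $j$. By (i) and (ii), the Sleep is over. If $j=1$, then (i) shows that $K_0+K_1$ frames have arrived. If $j\ge2$, then $K_0+K_{j-1}$ frames had arrived by the previous Wakeup. Since then, at least
\[
(1-\omega/2)\,\nu\Big(\frac\rho{1-\rho}+1\Big)\ge K_j-K_{j-1}
\]
more have come. In both cases the Wakeup starts at this moment, which proves the claim.

On any sample path, $\tilde N_j$ is at most $O(s)$ plus the number of arrivals in the $j$th Sleep. This is because $N_j$, $K_0+K_1$ and $K_j-K_{j-1}$ are all $O(s)$. So $\|\tilde N_j-N_j\|_4=O(s)$, and H\"older's inequality with the claim gives $\|\tilde N_j-N_j\|_2=O(s^{-2})$.

\emph{4. The requirement and the loss.} The count $n_j$ is $\tilde N_j$ plus an independent Poisson variable with mean $\lambda T_w$. For large $s$, \eqref{eq:EN} and \eqref{eq:VN} therefore give
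\begin{align*}
m_j&=\nu-\ell_j+O(s^{-1/4}/j+s^{-2}),\\
\frac{\Var\,n_j}{m_j}&\le\frac{\epsilon^2+\zeta/2}{c_j}+\frac{1+\lambda T_w}{\nu}+O(s^{-1/4}/j).
\end{align*}
Adding the two lines and using the choice of $C_0$, we obtain
\[
\frac{\E n_j^2}{m_j}\le\nu-\frac{\zeta}{2c_j}-\frac1\nu+O(s^{-1/4}/j+s^{-2}).
\]
Since $c_j=O(j)$ and $\nu=O(s)$, the right side is at most $\nu$ for all $j$ once $s$ is large. Thus \eqref{eq:req} holds for every $k$, and the controller meets $d$ on $J$. The same estimates give
\[
\nu-m_j\le\frac{\epsilon^2+2\zeta}{c_j}+\frac{C_0+1}{s}.
\]
Summing over $j\le k$ proves the theorem with $C=C_0+1$.

\end{document}
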